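# Trade-offs between Encoder Size, Accuracy and Information Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

In attribute obfuscation, a data owner runs a small encoder and sends its output to a prediction vendor, who should be able to predict a target but not a sensitive attribute. The known trade-offs for a given attribute vanish when a noiseless target is independent of it. We prove a second trade-off, which comes from the size of the encoder. Fix any input distribution, any tolerance $\eta$, and any family of encoders that are described by $s$ bits and transmit $b$ bits of information. We construct a list of classifiers, indexed by $O_\eta(sb)$ bits, with the following property. For every target there is a uniform binary attribute, independent of that target, for which every encoder in the family and every vendor satisfy

$$\text{accuracy}\ \le\ \text{best accuracy on the list}\ +\ 1.27\cdot\text{inference advantage}\ +\ \eta .$$

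The encoder may be trained against this attribute and may read its value. Thus a system that can hide whichever independent attribute is declared sensitive is essentially no more accurate than a stand-alone model of $O(sb)$ bits. Without obfuscation, it could realize models of $2^b$ bits. The product $sb$ cannot be improved.

## 1 Introduction

Machine learning services often divide their work between two parties. The data owner applies a light transformation to her record, and the vendor applies a large model to the result. Attribute obfuscation asks that the transformed record $Z$ remain useful for a target $Y$ while revealing little about a sensitive attribute $A$.

Zhao, Chi, Tian and Gordon [1] analyzed this setting against worst-case adversaries. They showed that accuracy and obfuscation conflict when the base rate of $Y$ depends on $A$, and later work sharpened their bounds [2, 3, 4]. This theory allows arbitrary encoders. If $Y$ is a function of the record and is independent of $A$, it finds no conflict, because the owner can release $Z=Y$.

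That solution requires the owner to hold the vendor's whole model, in which case she does not need the service. In experiments, moreover, encoders reveal attributes that are uncorrelated with the target, and censoring often fails to remove them [5]. This leaves a basic question open:

> *Can an encoder that is much smaller than the vendor's model hide an unrelated attribute of the owner's choice, while letting the vendor keep its accuracy?*

**Our Contributions.** We show that it cannot, and we determine how much smaller the encoder may be. At constant tolerance, our main result (Theorem 3.1) implies

$$(\text{size of the encoder})\times(\text{information in the representation})\ \gtrsim\ \text{size of an equally accurate stand-alone model}.$$

The theorem holds for every input distribution, every encoder architecture and every individual target, noisy or not. A single binary attribute, exactly independent of the target, defeats all encoders in the family at once. The bound therefore applies to any method of training the encoder against that attribute.

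We also show that the product is tight. As a corollary, we characterize the classes of targets that small encoders can protect, up to this factor $b$ in size and a factor two in error. The proof uses online learning of quantum states to split a target into a short description and a spread-out covariance kernel. Krivine's rounding then turns the kernel into the attribute.

## 2 Preliminaries

**Problem Setup.** A record $X$ has law $P$ on a standard Borel space $\mathcal X$. The target $Y$ and the attribute $A$ take values in $\{\pm1\}$ and are jointly distributed with $X$. The owner sends one message $Z$, computed from $(X,A)$ and private randomness. The vendor and the adversary both see $Z$, know the encoder and the distribution, and have unlimited resources.

**Notation.** We write $\langle u,v\rangle=\mathbb E[u(X)v(X)]$ and $\|u\|^2=\langle u,u\rangle$. Information is measured in bits, and $\log$ has base two. We set $\operatorname{sgn}0=1$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

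A *channel* $k$ is a conditional density $k_z(x)$ with respect to a $\sigma$-finite reference measure $dz$ on its output space. If $Z$ is its output on $X$, we put

$$\|u\|_k=\int|\langle k_z,u\rangle|\,dz=\sup_{|h|\le1}\mathbb E[u(X)h(Z)].$$

A *quantizer* is a measurable map with finitely many values, viewed as a channel.

**Definition 2.1 (Encoder family).** An *encoder* $f$ is a pair of channels $f^{+},f^{-}$ with a common output space. On input $(x,\alpha)$ it applies $f^\alpha$ to $x$. It is *blind* if $f^+=f^-$. For $s,b\ge1$, an *$(s,b)$-family* is a set of at most $2^s$ encoders in which every channel $f^\alpha$ has input-output mutual information at most $b$ under $P$.

For example, networks with $p$ trainable 32-bit parameters have $s=32p$. Components shared by the whole family, such as a frozen backbone, do not count towards $s$. One may always take $b$ to be the bit length of the representation, or the entropy of $X$.

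**Definition 2.2 (Accuracy and advantage [1]).** For a vendor $h$ with values in $\{\pm1\}$, let $\mathrm{Acc}(h\circ f)=\Pr(h(Z)=Y)$. For a classifier $\hat g$ on $\mathcal X$, let $\mathrm{Acc}(\hat g)=\Pr(\hat g(X)=Y)$. The inference advantage is

$$\mathrm{Adv}(f)=\sup_{h_A}\big|\Pr(h_A(Z)=1\mid A=1)-\Pr(h_A(Z)=1\mid A=-1)\big|.$$

This is the total variation distance between the two conditional laws of $Z$. If $A$ is uniform, it equals $\sup_{|h|\le1}\mathbb E[A\,h(Z)]$.

**Definition 2.3 (Neutral attribute).** An attribute is *neutral* for $Y$ if it is uniform on $\{\pm1\}$ and independent of $Y$.

For a neutral attribute, the error lower bounds of [1, 2] are zero.

## 3 Main Results

It is usually easy to find an attribute that one given encoder leaks, but retraining may then remove it. We need an attribute that survives every retraining. We construct it in three steps and defer all proofs to the appendix. Throughout, $\delta\in(0,1)$ is a tolerance and

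$$\kappa=\frac{\delta^4}{32(s+2)}.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise.

### 3.1 Reduction to Finitely Many Inputs

The first step replaces the input by a short summary. This is why the dimension of $X$ plays no role in our bounds.

**Lemma 3.1.** *For every $(s,b)$-family $\mathcal F$ there is a collection of $2^{O(s\delta^{-2}+b\delta^{-3})}$ quantizers, each with $2^{O(b\delta^{-3})}$ values, with the following property. For every $y:\mathcal X\to[-1,1]$, some quantizer $\pi$ in the collection satisfies*

$$\big\|(y-\mathbb E[y\mid\pi])\cdot\varphi(\pi)\big\|_{f^\alpha}\le\delta$$

*for all $f\in\mathcal F$, both signs $\alpha$, and all functions $\varphi$ with $|\varphi|\le1$.*

### 3.2 An Attribute That Every Encoder Must Carry

In this subsection the input space is a finite set $\mathcal U$ whose points have positive probability. We identify a kernel $\Sigma(x,x')$ with the operator $(\Sigma u)(x)=\mathbb E[\Sigma(x,X)u(X)]$, so that $\operatorname{tr}\Sigma=\mathbb E\,\Sigma(X,X)$. For positive semidefinite $\Sigma$, define

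$$\Phi(k,\Sigma)=\int\sqrt{\langle k_z,\Sigma k_z\rangle}\,dz .$$

If $\Sigma(x,x')=r(x)r(x')$, then $\Phi(k,\Sigma)=\|r\|_k$. In general, $\Phi$ measures how much of a vector-valued signal with Gram kernel $\Sigma$ passes through $k$. We call $\Sigma$ *flat* if

$$\Sigma\succeq0,\qquad \Sigma(x,x)\le1\ \text{ for all }x,\qquad \|\Sigma\|_{\rm op}\le\kappa .$$

Given an encoder $f$, put $w_z=(f_z^++f_z^-)/2$ and $v_z=(f_z^+-f_z^-)/2$. Suppose that the attribute has conditional mean $a(x)$ given $X=x$. Then the channel from $X$ to $Z$, and the largest correlation of a function of $Z$ bounded by one with the attribute, are respectively

$$k^{f,a}_z=w_z+a\,v_z,\qquad L(f,a)=\int\big|\langle w_z,a\rangle+\langle v_z,1\rangle\big|\,dz .$$

Let $K=\pi/(2\ln(1+\sqrt2))<1.783$ be Krivine's constant. Put $C=K$ if all encoders in the family are blind, and $C=\sqrt2K<2.521$ otherwise.

**Lemma 3.2.** *Fix at most $2^s$ encoders on $\mathcal U$. For every flat $\Sigma$ and every $g:\mathcal U\to[-1,1]$, there is $a:\mathcal U\to[-1,1]$ such that $|\langle a,1\rangle|\le\delta$, $|\langle a,g\rangle|\le\delta$, and every encoder $f$ in the family satisfies*

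$$\Phi(k^{f,a},\Sigma)\le C\,L(f,a)+3\delta .$$

So an encoder that transmits the flat signal must leak the attribute. The next lemma says that every target behaves like a flat signal once a cheaply described part is removed. The channels $k^{f,a}$ depend on the attribute, and hence on the decomposition itself. The lemma allows for this circularity.

**Lemma 3.3 (Key lemma).** *Let $|\mathcal U|\le2^d$ with $d\ge1$. Assign to each pair $(g,\Sigma)$, where $g:\mathcal U\to[-1,1]$ and $\Sigma$ is flat, an arbitrary menu of at most $2^s+1$ channels on $\mathcal U$. Then there is a set of*

$$2^{O(s(d+\log(2/\delta))\delta^{-8})}$$

*pairs such that, for every $y:\mathcal U\to[-1,1]$, one of them satisfies*

$$|\langle y-g,\operatorname{sgn}g\rangle|\le\delta\qquad\text{and}\qquad\|y-g\|_k\le\Phi(k,\Sigma)+2\delta\quad\text{for every }k\text{ on its menu}.$$

### 3.3 Inherent Trade-off between Size, Accuracy and Obfuscation

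Together, the three lemmas give our main theorem.

**Theorem 3.1.** *Let $P$ be any input distribution, $\mathcal F$ any $(s,b)$-family, and $\eta\in(0,1)$. There is a list $\mathcal L$ of pairs of functions $\hat g:\mathcal X\to\{\pm1\}$ and $\hat a:\mathcal X\to[-1,1]$, depending only on $P$, $\mathcal F$ and $\eta$, with*

$$\log|\mathcal L|=O(sb\,\eta^{-11}),$$

*such that the following holds. For every target $Y$, there are a pair $(\hat g,\hat a)\in\mathcal L$ and a neutral attribute $A$ for which*

$$\mathrm{Acc}(h\circ f)\ \le\ \mathrm{Acc}(\hat g)+1.27\,\mathrm{Adv}(f)+\eta\qquad\text{for all }f\in\mathcal F\text{ and all vendors }h.\tag{1}$$

*If the encoders are blind, $1.27$ can be replaced by $0.9$. With probability at least $1-\eta$, the attribute $A$ agrees with a $\pm1$ coin whose mean given $(X,Y)$ is $\hat a(X)$.*

**Remark.** A vendor that reads $b$ bits can apply any of $2^{2^b}$ decision rules. Listing all pairs $(f,h)$ would thus take an index of $s+2^b$ bits. Theorem 3.1 shows that the ability to hide one attribute at a time reduces the useful part to $O_\eta(sb)$ bits. Up to error $\eta$, the offending attribute has an equally short description, however complex the target is.

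Suppose that no listed classifier predicts $Y$ with accuracy above $\frac12+\eta$. For blind encoders, (1) becomes

$$\mathrm{Acc}(h\circ f)\le\tfrac12+0.9\,\mathrm{Adv}(f)+2\eta .$$

If the attribute were *equal* to a balanced target, the corresponding bound would be $\frac12+0.5\,\mathrm{Adv}(f)$. For a small encoder, an independent attribute can therefore be almost as costly to hide as the target itself.

The guarantee in [1] is stated through $H(A\mid Z)$. For uniform $A$, Pinsker's inequality gives $\mathrm{Adv}(f)^2\le2\ln2\,(1-H(A\mid Z))$. Hence (1) also holds with $1.5\sqrt{1-H(A\mid Z)}$ in place of $1.27\,\mathrm{Adv}(f)$.

To state the consequences, define the accuracy that $\mathcal F$ can promise before the attribute is named:

$$\mathrm{Acc}_\varepsilon(\mathcal F,Y)=\inf_{A\text{ neutral}}\ \sup\{\mathrm{Acc}(h\circ f): f\in\mathcal F,\ \mathrm{Adv}(f)\le\varepsilon,\ h\text{ arbitrary}\},$$

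with $\sup\emptyset=0$. The encoder is chosen after the attribute. For a class $\mathcal C$ of noiseless targets, let $N(\mathcal C,e)$ be the least number of classifiers needed to approximate every member with error at most $e$.

**Corollary 3.1.** *Let $\varepsilon,\eta,\beta\in(0,1)$ and $e\ge0$.*

1. *If an $(s,b)$-family has $\mathrm{Acc}_\varepsilon\ge1-e$ throughout $\mathcal C$, then*
$$sb=\Omega\big(\eta^{11}\log N(\mathcal C,\,e+1.27\varepsilon+\eta)\big).$$
2. *Conversely, some family with $b=1$ and $s=\log N(\mathcal C,e)+O(\log(2/\varepsilon))$ has $\mathrm{Acc}_\varepsilon\ge1-2e$ throughout $\mathcal C$.*
3. *Given $P$ and an $(s,b)$-family $\mathcal F$, there is a learner that uses $O(sb\,\eta^{-13}+\eta^{-2}\log(1/\beta))$ labeled examples and has the following guarantee. For every target $Y$, with probability at least $1-\beta$ it returns a classifier of accuracy at least $\mathrm{Acc}_\varepsilon(\mathcal F,Y)-1.27\varepsilon-2\eta$.*

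By the first two parts, polynomial $s$ and $b$ suffice at every fixed error and advantage if and only if $\log N(\mathcal C,e)$ is polynomial at every fixed $e>0$. By the third, a vendor with unlimited crowdsourced data can promise essentially no more than a learner with $O_\eta(sb)$ labels.

## 4 Examples

We use explicit examples to answer two questions.

- **Q1.** Are the bounds in Theorem 3.1 of the right order?
- **Q2.** Which features of the setting are necessary?

### 4.1 Tightness (Q1)

The encoder can really be smaller than the model by a factor of order $b$.

**Proposition 4.1.** *Fix an integer $t\ge2$ and $\varepsilon>0$. Let $X$ be uniform on $\mathbb F_2^d$ with $d$ large, and let $\mathcal C=\{(-1)^p:\deg p\le t\}$. There is a family of blind deterministic encoders with $s=O_{t,\varepsilon}(d^{t-1})$ and $b=d$ that has $\mathrm{Acc}_\varepsilon=1$ throughout $\mathcal C$. For $\varepsilon=\eta=2^{-t-3}$, every list satisfying (1) for this family has $\log|\mathcal L|=\Omega_t(sb)$.*

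The coefficient of $\mathrm{Adv}$ in the theorem cannot be less than $1/2$. To see this, take only the identity encoder on uniform $d$-bit strings. By Hoeffding's inequality, any list of size $2^{O_\eta(d)}$ has accuracy $\frac12+o(1)$ on most targets. The vendor has accuracy one, while $\mathrm{Adv}\le1$.

### 4.2 Scope (Q2)

**A prescribed attribute.** Theorem 3.1 selects the attribute. If the attribute is fixed in advance, for instance as one coordinate of the record, a weaker trade-off remains for most targets.

**Proposition 4.2.** *Let $X$ be uniform on $n$ points, let $A$ be a fixed balanced function of $X$, and fix at most $2^s$ encoders. For all but a fraction $2^se^{-2n\eta^2}$ of noiseless targets, every encoder in the family and every vendor satisfy*

$$\mathrm{Acc}(h\circ f)\le\tfrac34+\tfrac14\mathrm{Adv}(f)+\eta .$$

*For each $\varepsilon\in[0,1]$, there is an encoder, independent of the target, with advantage $\varepsilon$ and average accuracy $\frac34+\frac\varepsilon4$ over all targets.*

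**Description length and running time.** The classifier $\hat g$ need not be fast. Let $X$ be a uniform residue of Jacobi symbol $+1$ modulo a product of two odd primes, and let $Y$ indicate whether it is a square. Multiplying $X$ by a random square reveals $Y$ and nothing else. Yet under the quadratic residuosity assumption, no efficient classifier predicts $Y$. This is the classical random self-reduction used in instance hiding [9].

**Interaction.** The restriction to one message is necessary, as the familiar device of dummy queries shows. Let $Y=y(X)$. The owner places her record at a random position among $m-1$ fresh samples from $P$. The vendor labels all $m$ records, and the owner announces the label of her own. For a neutral attribute with $a(x)=\mathbb E[A\mid X=x]$, the advantage from the transcript is

$$\sum_{j=\pm1}\mathbb E\Big|\frac1m\sum_{i=1}^m a(X_i)\mathbf 1\{y(X_i)=j\}\Big|\le\sum_{j=\pm1}\sqrt{\frac{\Pr(Y=j)}{m}}\le\sqrt{\frac2m},$$

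because the summands are independent and centered. The vendor learns $Y$ exactly, and the owner needs no prior knowledge of $y$.

## 5 Related Work

**Attribute Obfuscation.** Our definitions follow [1]. Zhao and Gordon [2] give the sharp total variation form of the base-rate bound. Zhao et al. [3] study the feasible information region, and Xian et al. [4] characterize optimal classification under demographic parity. None of these results restricts the encoder's size. Gitiaux and Rangwala [10] and Jovanović et al. [11] restrict the representation in order to certify it from samples. Our obstruction is present even when the distribution is known.

**Unintended Leakage.** Song and Shmatikov [5] observed the leakage of unrelated attributes and called it overlearning. Stadler et al. [6] prove that, when all labels are noisy, every useful representation leaks some attribute beyond what the label reveals. Their attribute is chosen after the encoder, so their result leaves open whether retraining can remove any one named attribute. Ours is chosen before the encoder, and we need no label noise.

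**Instance Encoding.** The closest results are those of Carlini et al. [7, 8]. They show that a useful encoder which makes records of the same class indistinguishable must contain enough knowledge to extract a classifier. Earlier, Abadi, Feigenbaum and Kilian [9] derived complexity upper bounds for functions whose instances can be hidden from an oracle. In these results one encoder hides the instance as a whole. We assume only that a single bit can be hidden, up to a constant advantage, by an encoder designed for that bit. On the other hand, the extraction in [7] is efficient given its oracles, while our conclusion concerns description length.

**Techniques.** Lemma 3.1 combines the energy-increment argument of weak regularity [12, 13] with sampling as in channel resolvability [14]. The product $sb$ originates in Aaronson's classical simulation of quantum messages [15]. We use its matrix multiplicative weights form [16, 17], together with enumeration of a top eigenspace as in [18]. The embedding in Lemma 3.2 is Krivine's [19]; see also [20]. Our additions are the split into a classifier and a flat kernel, and the rounding of that kernel to one attribute that works against all encoders, including those that read it.

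## 6 Conclusion

Statistical independence between a target and an attribute does not make obfuscation free. If encoders with $s$ trainable bits and $b$ bits of output can hide any neutral attribute, then a stand-alone model of $O_\eta(sb)$ bits is about as accurate as the whole service. This order is optimal. The best coefficient in (1), which lies between $0.5$ and $1.27$, remains open, as does the best dependence on $\eta$.

## Broader Impact

A light client-side encoder should not be presented as able to remove any unrelated attribute while retaining the accuracy of a much larger model. Our result concerns a worst-case attribute and an unbounded adversary. It does not show that a particular demographic attribute leaks in a particular system. Interactive and computationally secure protocols are outside its scope.

## References

[1] H. Zhao, J. Chi, Y. Tian, G. J. Gordon. Trade-offs and guarantees of adversarial representation learning for information obfuscation. NeurIPS, 2020. arXiv:1906.07902.

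[2] H. Zhao, G. J. Gordon. Inherent tradeoffs in learning fair representations. JMLR, 2022.

[3] H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. J. Gordon, P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. JMLR, 2022.

[4] R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. ICML, 2023.

[5] C. Song, V. Shmatikov. Overlearning reveals sensitive attributes. ICLR, 2020.

[6] T. Stadler, B. Kulynych, M. Gastpar, N. Papernot, C. Troncoso. The fundamental limits of least-privilege learning. ICML, 2024.

[7] N. Carlini et al. Is private learning possible with instance encoding? IEEE S&P, 2021. arXiv:2011.05315.

[8] N. Carlini et al. NeuraCrypt is not private. arXiv:2108.07256, 2021.

[9] M. Abadi, J. Feigenbaum, J. Kilian. On hiding information from an oracle. JCSS, 1989.

[10] X. Gitiaux, H. Rangwala. Learning smooth and fair representations. AISTATS, 2021.

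[11] N. Jovanović, M. Balunović, D. Dimitrov, M. Vechev. FARE: Provably fair representation learning with practical certificates. ICML, 2023.

[12] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[13] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[14] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[15] S. Aaronson. Limitations of quantum advice and one-way communication. Theory of Computing, 2005.

[16] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

[17] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.

[18] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.

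[19] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math., 1979.

[20] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

## A Technical Tools

We use the following standard facts; see [16, 20, 21].

**Lemma A.1 (Golden–Thompson).** For symmetric matrices $B,T$, we have $\operatorname{tr}e^{B+T}\le\operatorname{tr}(e^Be^T)$.

**Lemma A.2 (Gaussian facts).** Jointly Gaussian standard variables $G,G'$ with correlation $t$ satisfy $\mathbb E[\operatorname{sgn}G\operatorname{sgn}G']=\frac2\pi\arcsin t$. An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2\ell^2)}$ for $t>0$.

**Lemma A.3 (Symmetrization and contraction).** For i.i.d. vectors $\psi,\psi_1,\dots,\psi_m$ in a separable Hilbert space,

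$$\mathbb E\sup_{\|u\|\le1}\Big(\mathbb E|\langle\psi,u\rangle|-\frac1m\sum_j|\langle\psi_j,u\rangle|\Big)\le2\sqrt{\mathbb E\|\psi\|^2/m}.$$

**Lemma A.4 (Nets).** The unit ball of an $m$-dimensional Euclidean space has a $t$-net with at most $(1+2/t)^m$ points.

**Lemma A.5 (Bounded differences).** If $F$ is a function of independent variables and changing the $i$th changes $F$ by at most $c_i$, then $\Pr(F<\mathbb EF-t)\le\exp(-2t^2/\sum_ic_i^2)$.

**Lemma A.6 (Schur).** Let $\Sigma,M$ be positive semidefinite kernels on $\mathcal U$ with $M(x,x)\le1$. Their entrywise product $\Sigma\circ M$ is positive semidefinite, and $\|\Sigma\circ M\|_{\rm op}\le\|\Sigma\|_{\rm op}$.

To verify the last fact in our normalization, write $M(x,x')=\sum_i\varphi_i(x)\varphi_i(x')$. Then $\langle u,(\Sigma\circ M)u\rangle=\sum_i\langle\varphi_iu,\Sigma(\varphi_iu)\rangle$, and $\sum_i\|\varphi_iu\|^2\le\|u\|^2$.

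## B Missing Proofs

### B.1 Proof of Lemma 3.1

We first replace a randomized channel by a small set of quantizers.

**Claim.** *Let $k$ have mutual information at most $b$, and let $\epsilon\in(0,1)$. There are $2^{O(b/\epsilon)}$ quantizers, each with $2^{O(b/\epsilon)}$ values, such that every $u$ with $|u|\le1$ has $\|u\|_q\ge\|u\|_k-5\epsilon$ for one of these quantizers $q$.*

*Proof.* Let $Q$ be the law of the output $Z$, and let $\phi_z(x)$ be the density of $(X,Z)$ with respect to $P\otimes Q$. Since $t\log(1/t)\le1$,

$$\mathbb E(\log\phi_Z(X))_+\le b+1\le2b.$$

Put $M=2^{2b/\epsilon}$ and $\psi_z=\phi_z\mathbf 1\{\phi_z\le M\}$. Markov's inequality gives $\Pr(\phi_Z(X)>M)\le\epsilon$. Hence, for $|u|\le1$,

$$\|u\|_k\le\int|\langle\psi_z,u\rangle|\,dQ(z)+\epsilon .$$

Draw $z_1,\dots,z_m$ independently from $Q$, with $m=\lceil M/\epsilon^2\rceil$. Define

$$\Delta=\sup_{\|u\|\le1}\Big(\int|\langle\psi_z,u\rangle|\,dQ-\frac1m\sum_j|\langle\psi_{z_j},u\rangle|\Big),\qquad t(x)=\frac1m\sum_j\psi_{z_j}(x).$$

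As $\int\|\psi_z\|^2dQ\le M$, Lemma A.3 gives $\mathbb E\Delta\le2\epsilon$. For almost every $x$, the variable $t(x)$ has mean at most one and variance at most $M/m\le\epsilon^2$. We can therefore fix the sample so that $\Delta+\mathbb E(t(X)-1)_+\le3\epsilon$.

Let $n=\lceil m/\epsilon\rceil$. Define $p_j(x)$ by rounding $\psi_{z_j}(x)/(m\max\{1,t(x)\})$ down to a multiple of $1/n$. Then $\sum_jp_j\le1$, and

$$\sum_j\mathbb E\,|p_j-\psi_{z_j}/m|\le\mathbb E(t(X)-1)_++\epsilon .$$

It follows that $\sum_j|\langle p_j,u\rangle|\ge\|u\|_k-5\epsilon$ whenever $|u|\le1$.

For each $x$, assign consecutive blocks of $np_1(x),\dots,np_m(x)$ indices in $\{1,\dots,n\}$ to the values $1,\dots,m$, and assign the remaining indices to $0$. Let $q_i(x)$ be the value assigned to index $i$. Then $p_j=\frac1n\sum_i\mathbf 1\{q_i=j\}$, so $\sum_j|\langle p_j,u\rangle|\le\max_i\|u\|_{q_i}$. ∎

Apply the claim with $\epsilon=\delta/20$ to every channel $f^\alpha$. Given $y$, start with a constant quantizer $\pi$, and write $\bar y=\mathbb E[y\mid\pi]$.

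Suppose the conclusion of the lemma fails for some $f,\alpha,\varphi$. Then $u=(y-\bar y)\varphi(\pi)/2$ satisfies $|u|\le1$ and $\|u\|_{f^\alpha}>\delta/2$. The claim supplies $q$ with $\|u\|_q>\delta/4$. Since $\varphi(\pi)$ is a function of $\pi$ bounded by one,

$$\mathbb E\big|\mathbb E[y-\bar y\mid\pi,q]\big|\ge2\,\mathbb E\big|\mathbb E[u\mid\pi,q]\big|\ge2\|u\|_q>\delta/2 .$$

Replacing $\pi$ by $(\pi,q)$ thus increases $\|\bar y\|^2$ by more than $\delta^2/4$. This can happen at most $4/\delta^2$ times. Each refinement is specified by $s+O(b/\delta)$ bits and multiplies the number of values by $2^{O(b/\delta)}$. The quantizers obtainable in this way form the required collection. ∎

### B.2 Proof of Lemma 3.2

**The embedding.** Let $\Lambda=\Sigma$ in the blind case, and $\Lambda=(\Sigma+\Sigma\circ\Sigma)/2$ otherwise. Then $\Lambda\succeq0$ and $|\Lambda|\le|\Sigma|\le1$ entrywise. Choose Euclidean vectors $u_x$ of length at most one with $u_x\cdot u_{x'}=\Lambda(x,x')$.

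Put $c=\ln(1+\sqrt2)$, so that $\sinh c=1$. For a unit vector $m$, define

$$U_x=\bigoplus_{j\ge0}\sqrt{\frac{c^{2j+1}}{(2j+1)!}}\;u_x^{\otimes(2j+1)},\qquad V_m=\bigoplus_{j\ge0}(-1)^j\sqrt{\frac{c^{2j+1}}{(2j+1)!}}\;m^{\otimes(2j+1)}.$$

These vectors satisfy

$$U_x\cdot U_{x'}=\sinh(c\Lambda(x,x')),\qquad U_x\cdot V_m=\sin(c\,u_x\cdot m),\qquad |U_x|\le1=|V_m|.$$

Let $G$ be a centered Gaussian process with $\mathbb E[G(U)G(V)]=U\cdot V$. Let $\xi$ be an independent standard Gaussian, and put $\tau_x=(1-|U_x|^2)^{1/2}$. Define two random functions, determined by $G$:

$$a_0(x)=\mathbb E_\xi\operatorname{sgn}\big(G(U_x)+\tau_x\xi\big),\qquad a(x)=\mathbb E_\xi\operatorname{clip}\Big(\frac{G(U_x)+\tau_x\xi}{\delta}\Big).$$

Both have mean zero at every $x$. Since $G(U_x)+\tau_x\xi$ is standard Gaussian,

$$\mathbb E_G|a(x)-a_0(x)|\le\frac{1}{\sqrt{2\pi}}\int_{-\delta}^{\delta}\Big(1-\frac{|t|}{\delta}\Big)dt\le\frac\delta2.\tag{2}$$

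Lemma A.2, applied with independent copies of $\xi$, gives

$$\mathbb E_G[a_0(x)\operatorname{sgn}G(V_m)]=\frac{u_x\cdot m}{K},\qquad \Gamma(x,x'):=\mathbb E_G[a_0(x)a_0(x')]=\frac2\pi\arcsin\sinh(c\Lambda(x,x')).\tag{3}$$

The second identity also holds for $x=x'$. The map $t\mapsto\frac2\pi\arcsin\sinh(ct)$ is odd, is convex on $[0,1]$, and fixes $0$ and $1$. Hence $|\Gamma|\le|\Lambda|\le|\Sigma|$ entrywise.

**One encoder.** Fix $f$ and $z$, and abbreviate $w=w_z$ and $v=v_z$. Note that $|v|\le w$. The vector $\mathbb E[w(X)u_X]$ has length $\sqrt{\langle w,\Lambda w\rangle}$. Let $m$ be its direction, chosen arbitrarily if the vector is zero. Since $\operatorname{sgn}G(V_m)$ has mean zero, (3) yields

$$\mathbb E_G\big|\langle w,a_0\rangle+\langle v,1\rangle\big|\ge\mathbb E_G\big[\langle w,a_0\rangle\operatorname{sgn}G(V_m)\big]=\frac{\sqrt{\langle w,\Lambda w\rangle}}{K}.\tag{4}$$

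On the other hand, Jensen's inequality and $\mathbb E_Ga_0=0$ give

$$\mathbb E_G\sqrt{\langle w+a_0v,\Sigma(w+a_0v)\rangle}\le\sqrt{\langle w,\Sigma w\rangle+\langle v,(\Gamma\circ\Sigma)v\rangle}.\tag{5}$$

In the blind case $v=0$, and the right side is $\sqrt{\langle w,\Lambda w\rangle}$. In general, the entrywise bounds give

$$\langle v,(\Gamma\circ\Sigma)v\rangle\le\langle w,(\Sigma\circ\Sigma)w\rangle,$$

so the right side of (5) is at most $\sqrt{2\langle w,\Lambda w\rangle}$.

Define $\Psi_f(a)=\Phi(k^{f,a},\Sigma)-C\,L(f,a)$. Integrating (4) and (5) over $z$ shows, in both cases, that $\mathbb E_G\Psi_f(a_0)\le0$.

The seminorm $\sqrt{\langle u,\Sigma u\rangle}$ is at most $\mathbb E|u|$, because $|\Sigma|\le1$. Also $|v_z|\le w_z$ and $\int w_z\,dz=1$. Thus $\Phi(k^{f,a},\Sigma)$ and $L(f,a)$ are each 1-Lipschitz in $a$ for the $L^1$ norm. Since $1+C\le4$, the function $\Psi_f$ is 4-Lipschitz, and (2) gives $\mathbb E_G\Psi_f(a)\le2\delta$.

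**All encoders at once.** The Gaussian function $x\mapsto G(U_x)$ has covariance kernel $R=\sinh(c\Lambda)$, with $\sinh$ applied entrywise. Expanding the power series expresses $R$ as a convex combination of the entrywise powers $\Sigma^{\circ j}$, $j\ge1$. By Lemma A.6, $\|R\|_{\rm op}\le\kappa$.

Realize this Gaussian function as $R^{1/2}\zeta$, with $\zeta$ standard Gaussian in $L^2(\mathcal U)$. The map $\zeta\mapsto a$ is then $(\sqrt\kappa/\delta)$-Lipschitz from $L^2$ to $L^1$. Consider the at most $2^s+4$ quantities

$$\Psi_f(a),\qquad\pm\langle a,1\rangle,\qquad\pm\langle a,g\rangle .$$

Each is $(4\sqrt\kappa/\delta)$-Lipschitz in $\zeta$. By Lemma A.2, each exceeds its mean by more than $\delta$ with probability at most $e^{-\delta^4/(32\kappa)}=e^{-s-2}$. Since $(2^s+4)e^{-s-2}<1$, some realization of $a$ satisfies all the required bounds. ∎

### B.3 Proof of Lemma 3.3

We describe a procedure that knows $y$ and outputs a suitable pair. We then count its possible outputs. Put $\gamma=\delta^2/8$.

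The state consists of a function $g:\mathcal U\to[-1,1]$ and a self-adjoint operator $B$ on $L^2(\mathcal U)$. Both are initially zero. Write

$$r=y-g,\qquad\rho=\frac{e^B}{1+\operatorname{tr}e^B}.$$

The norm $\|r\|$ will never increase, so $\|r\|\le1$ throughout.

**Updates.** Call a self-adjoint operator $T$ a *witness* if

$$\|T\|_{\rm op}\le1\qquad\text{and}\qquad\langle r,Tr\rangle-\operatorname{tr}(T\rho)\ge\gamma .$$

To *update* with $T$ is to replace $B$ by $B+\frac\gamma2T$. Consider the potential

$$J=\ln(1+\operatorname{tr}e^B)-\langle r,Br\rangle .$$

It is nonnegative, since $\langle r,Br\rangle\le\max\{0,\lambda_{\max}(B)\}$. At $B=0$ it is at most $d+1$. By Lemma A.1 and the inequality $e^t\le1+t+t^2$ on $[-1,1]$, an update increases the first term of $J$ by at most $\frac\gamma2\operatorname{tr}(T\rho)+\frac{\gamma^2}4$. It therefore decreases $J$ by at least $\gamma^2/4$. Starting from $B=0$, at most $4(d+1)/\gamma^2$ updates can occur while $g$ stays fixed.

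**The procedure.** In the current state, let $\Pi$ be the projection onto the eigenspaces of $\rho$ with eigenvalue above $\kappa$. Define

$$S=\{x:\rho(x,x)>1\},\qquad\mathcal V=\operatorname{span}\big(\operatorname{range}\Pi,\ \operatorname{sgn}g,\ g\mathbf 1_S\big).$$

As $\operatorname{tr}\rho\le1$, we have $\dim\mathcal V\le1/\kappa+2$. The procedure repeatedly performs the first of the following steps that applies.

*Step 1: the projection $r_{\mathcal V}$ of $r$ onto $\mathcal V$ has norm at least $\gamma$.* Choose $e$ within $\gamma/2$ of $r_{\mathcal V}$ from a $(\gamma/2)$-net of the unit ball of $\mathcal V$. The net is fixed in advance for each subspace, as in Lemma A.4. Replace $g$ by $\operatorname{clip}(g+e)$, and reset $B$ to zero. We have

$$\|r-e\|^2=\|r\|^2-\|r_{\mathcal V}\|^2+\|r_{\mathcal V}-e\|^2\le\|r\|^2-\tfrac34\gamma^2,$$

and clipping cannot increase the distance to $y$. So this step occurs at most $4/(3\gamma^2)$ times. Whenever it does not apply,

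$$\|\Pi r\|\le\gamma,\qquad|\langle r,\operatorname{sgn}g\rangle|\le\gamma,\qquad|\langle r,g\mathbf 1_S\rangle|\le\gamma.\tag{6}$$

*Step 2: $\operatorname{tr}(\Pi\rho)>2\gamma$.* Update with $-\Pi$. It is a witness by (6).

*Step 3: $\mathbb E(\rho(X,X)-1)_+>3\gamma$.* Update with the operator of multiplication by $-\mathbf 1_S$. To see that it is a witness, use $r^2=y^2-g^2-2gr\le1-2gr$ and (6):

$$\langle r,\mathbf 1_Sr\rangle\le\Pr(S)+2\gamma,\qquad\operatorname{tr}(\mathbf 1_S\rho)>\Pr(S)+3\gamma .$$

*Step 4: none of the above applies.* Put $\rho'=(I-\Pi)\rho$ and $D(x)=\min\{1,\rho(x,x)^{-1/2}\}$. Define

$$\Sigma(x,x')=D(x)\rho'(x,x')D(x').$$

This kernel is flat, because $0\preceq\rho'\preceq\rho$ and $\|\rho'\|_{\rm op}\le\kappa$. If every channel $k$ on the menu of $(g,\Sigma)$ satisfies $\|r\|_k\le\Phi(k,\Sigma)+2\delta$, stop and output $(g,\Sigma)$. By (6), this pair has both required properties. Otherwise choose a violating channel $k$ and update with the witness constructed next.

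**The witness in Step 4.** We first compare $\Sigma$ with $\rho$. Take Gram vectors $p'_x$ for $\rho'$ and $p''_x$ for $\Pi\rho$. Then $p_x=(p'_x,p''_x)$ are Gram vectors for $\rho$, and $(D(x)p'_x,0)$ are Gram vectors for $\Sigma$. Moreover,

$$\Phi(k,\rho)=\int\big|\mathbb E[k_z(X)p_X]\big|\,dz,$$

and the same formula holds for $\Sigma$ with its own vectors. The triangle inequality and $\int k_z\,dz=1$ give

$$\begin{aligned}
\Phi(k,\rho)-\Phi(k,\Sigma)&\le\mathbb E|p''_X|+\mathbb E\big[(1-D(X))|p'_X|\big]\\
&\le\sqrt{\operatorname{tr}(\Pi\rho)}+\mathbb E\big(\sqrt{\rho(X,X)}-1\big)_+\\
&\le\sqrt{2\gamma}+3\gamma\le\delta .
\end{aligned}$$

The last line uses that Steps 2 and 3 do not apply. Consequently,

$$\|r\|_k>\Phi(k,\rho)+\delta.\tag{7}$$

Let $q_z=\langle k_z,1\rangle$, and discard outputs with $q_z=0$. Define

$$t_z=\sqrt{\langle k_z,\rho k_z\rangle}+\delta q_z,\qquad Tu=\delta\int\frac{\langle k_z,u\rangle}{t_z}\,k_z\,dz .$$

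By Cauchy–Schwarz,

$$0\le\langle u,Tu\rangle\le\int\frac{\langle k_z,u\rangle^2}{q_z}\,dz\le\int\langle k_z,u^2\rangle\,dz=\|u\|^2 .$$

Thus $\|T\|_{\rm op}\le1$. The definition of $t_z$ gives $\operatorname{tr}(T\rho)\le\delta\,\Phi(k,\rho)$ and $\int t_z\,dz=\Phi(k,\rho)+\delta$. The inequality $x^2/t\ge2|x|-t$ gives

$$\langle r,Tr\rangle\ge\delta\big(2\|r\|_k-\Phi(k,\rho)-\delta\big).$$

By (7), $\langle r,Tr\rangle-\operatorname{tr}(T\rho)\ge\delta^2\ge\gamma$. So $T$ is a witness. It is determined by $\rho$ and $k$, with no further reference to $y$.

**Counting.** The function $g$ takes $O(\gamma^{-2})$ successive values, and there are $O(d\gamma^{-2})$ updates for each. Hence the procedure stops.

A run can be reconstructed without $y$ from three pieces of information:

- the sequence of step types;
- the net point used in each Step 1, which takes $O(\kappa^{-1}\log(2/\delta))$ bits;
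- the position on the menu of each channel used in Step 4, which takes $O(s)$ bits.

The total number of bits is

$$O\Big(\gamma^{-2}\big(sd\gamma^{-2}+\kappa^{-1}\log(2/\delta)\big)\Big)=O\big(s(d+\log(2/\delta))\delta^{-8}\big).$$

The set of possible outputs therefore has the stated size. ∎

### B.4 Proof of Theorem 3.1

Set $\delta=\eta/12$.

**The list.** For each quantizer $\pi$ from Lemma 3.1, let $\mathcal U$ be its set of values of positive probability. Each $f\in\mathcal F$ induces an encoder on $\mathcal U$,

$$\bar f^\alpha_z(i)=\mathbb E[f_z^\alpha(X)\mid\pi(X)=i],$$

which is blind if $f$ is. For every pair $(g,\Sigma)$ on $\mathcal U$, fix a function $a$ given by Lemma 3.2 for these encoders. Assign to the pair the menu consisting of all channels $k^{\bar f,a}$ and the two-output channel $k^\circ_\pm=(1\pm a)/2$.

For every $\pi$ and every pair supplied by Lemma 3.3, put

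$$\hat g=\operatorname{sgn}(g\circ\pi),\qquad\hat a=a\circ\pi$$

on the list. We may take $d=O(b\delta^{-3})$, so $\log|\mathcal L|=O(sb\,\delta^{-11})$.

**A nearly neutral attribute.** Given $Y$, let $y(x)=\mathbb E[Y\mid X=x]$. Choose $\pi$ for $y$ by Lemma 3.1. Choose $(g,\Sigma)$ for $\bar y=\mathbb E[y\mid\pi]$ by Lemma 3.3, and let $a$ be the associated function. We regard functions on $\mathcal U$ as functions on $\mathcal X$, and put $r=\bar y-g$.

Let $A^\circ\in\{\pm1\}$ have conditional mean $\hat a(X)$ given $(X,Y)$. Then $|\mathbb EA^\circ|\le\delta$. The channel $k^\circ$ gives

$$|\langle a,r\rangle|\le\|r\|_{k^\circ}\le\Phi(k^\circ,\Sigma)+2\delta\le2\sqrt\kappa+2\delta\le3\delta .$$

Hence $|\mathbb E[A^\circ Y]|=|\langle a,g\rangle+\langle a,r\rangle|\le4\delta$.

Fix $f$ and $h$, and let $Z^\circ$ be the output of $f$ on $(X,A^\circ)$. Since $a$ depends only on $\pi(X)$, the channel from $\pi(X)$ to $Z^\circ$ is $k^{\bar f,a}$, and

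$$L(\bar f,a)=\sup_{|h'|\le1}\mathbb E[A^\circ h'(Z^\circ)].$$

The variables $Y$ and $Z^\circ$ are independent given $X$, so $\mathbb E[Yh(Z^\circ)]=\mathbb E[y(X)h(Z^\circ)]$. We split $y=(y-\bar y)+r+g$ and bound the three contributions.

By Lemma 3.1, with $\varphi=(1+\alpha a)/2$,

$$\mathbb E[(y-\bar y)\,h(Z^\circ)]\le\sum_{\alpha=\pm1}\Big\|(y-\bar y)\frac{1+\alpha a}2\Big\|_{f^\alpha}\le2\delta .$$

By Lemmas 3.3 and 3.2,

$$\mathbb E[r\,h(Z^\circ)]\le\|r\|_{k^{\bar f,a}}\le\Phi(k^{\bar f,a},\Sigma)+2\delta\le C\,L(\bar f,a)+5\delta .$$

By Lemma 3.3 again,

$$\mathbb E[g\,h(Z^\circ)]\le\mathbb E|g|=\langle\bar y-r,\operatorname{sgn}g\rangle\le\mathbb E[Y\hat g(X)]+\delta .$$

Adding these inequalities gives

$$\mathbb E[Yh(Z^\circ)]\le\mathbb E[Y\hat g(X)]+C\,L(\bar f,a)+8\delta.\tag{8}$$

**Exact neutrality.** For $j=\pm1$, let $m_j=\mathbb E[A^\circ\mathbf 1\{Y=j\}]$. The event $\{Y=j,\ A^\circ=\operatorname{sgn}m_j\}$ has probability at least $|m_j|$. Using an independent coin, flip $A^\circ$ on a part of this event of probability $|m_j|/2$. Call the result $A$.

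Then $\mathbb E[A\mathbf 1\{Y=j\}]=0$ for both $j$, so $A$ is neutral. Its construction does not involve $f$ or $h$. Moreover,

$$\Pr(A\ne A^\circ)=\tfrac12(|m_1|+|m_{-1}|)=\tfrac12\max\{|\mathbb EA^\circ|,|\mathbb E[A^\circ Y]|\}\le2\delta .$$

Let $Z$ be the output of $f$ on $(X,A)$, coupled to equal $Z^\circ$ when $A=A^\circ$. Then

$$\mathbb E[Yh(Z)]\le\mathbb E[Yh(Z^\circ)]+4\delta,\qquad L(\bar f,a)\le\mathrm{Adv}(f)+4\delta .$$

Substitute these bounds into (8). Since accuracy equals $(1+\text{correlation})/2$,

$$\mathrm{Acc}(h\circ f)\le\mathrm{Acc}(\hat g)+\frac C2\,\mathrm{Adv}(f)+(6+2C)\delta .$$

Finally, $(6+2C)\delta\le12\delta=\eta$. We have $C/2<1.27$ in general, and $C/2<0.9$ in the blind case. ∎

### B.5 Proof of Corollary 3.1

Theorem 3.1 shows that every target has a listed classifier of accuracy at least $\mathrm{Acc}_\varepsilon(\mathcal F,Y)-1.27\varepsilon-\eta$. In part 1, the listed classifiers therefore approximate all of $\mathcal C$ with error at most $e+1.27\varepsilon+\eta$. The bound on $|\mathcal L|$ gives the claim.

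For part 3, return the listed classifier with the highest empirical accuracy. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(2|\mathcal L|/\beta))$ examples estimate all listed accuracies to within $\eta/2$, with probability at least $1-\beta$.

For part 2, fix $N(\mathcal C,e)$ approximating classifiers, and let $\hat g$ be one with error at most $e$ on $Y$. For a neutral $A$, put $p_\alpha=\Pr(\hat g(X)=1\mid A=\alpha)$. Each $p_\alpha$ differs from $\Pr(Y=1)$ by at most the error within group $\alpha$. The two groups have equal mass, so $|p_+-p_-|\le2e$.

The encoder outputs $\hat g(X)$, with one modification. In the group with the larger $p_\alpha$, it changes $+1$ to $-1$ with probability $|p_+-p_-|/\max_\alpha p_\alpha$, rounded down to a multiple of $\varepsilon$. It changes nothing if $p_+=p_-$. The advantage is then at most $\varepsilon$, and the additional error is at most $|p_+-p_-|/2\le e$. There are at most $2(1+1/\varepsilon)N(\mathcal C,e)$ encoders of this form. ∎

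### B.6 Proof of Proposition 4.1

Choose a positive integer $\ell$ with $2^{(1-\ell)/2}\le\varepsilon$. For each $\ell$-dimensional subspace $V\subseteq\mathbb F_2^d$, fix a linear projection $Q_V$ with kernel $V$. For each polynomial $q$ of degree at most $t$ that vanishes on the range of $Q_V$, include the encoder

$$f_{V,q}(x)=(Q_Vx,\ q(x)).$$

In coordinates adapted to $Q_V$, every monomial of the multilinear form of $q$ contains one of $\ell$ particular variables. We may therefore take

$$s=\ell d+\ell\sum_{i<t}\binom di=O_{t,\varepsilon}(d^{t-1}),\qquad b=d .$$

For the target $Y=(-1)^{p(X)}$, use $q=p+p\circ Q_V$. The vendor recovers $p(x)=p(Q_Vx)+q(x)$ exactly. The representation carries the same information as the pair $(X+V,Y)$.

Let $A$ be neutral, and put $a_j(x)=\mathbb E[A\mathbf 1\{Y=j\}\mid X=x]$. Then $\mathbb Ea_j=0$ and $\|a_j\|^2\le\Pr(Y=j)$, and

$$\mathrm{Adv}(f_{V,q})=\sum_{j=\pm1}\mathbb E\big|\mathbb E[a_j(X)\mid X+V]\big| .$$

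Conditioning on $X+V$ retains exactly the Fourier characters that are trivial on $V$. For uniformly random $V$, each nonconstant character is retained with probability $(2^{d-\ell}-1)/(2^d-1)\le2^{-\ell}$. By Parseval and Cauchy–Schwarz, the average advantage is at most

$$2^{-\ell/2}\sum_j\sqrt{\Pr(Y=j)}\le2^{(1-\ell)/2}\le\varepsilon .$$

Some $V$ attains this bound, so $\mathrm{Acc}_\varepsilon=1$.

For $\varepsilon=\eta=2^{-t-3}$, inequality (1) forces the list to approximate every target in $\mathcal C$ with error less than $2^{-t-1}$. Distinct polynomial functions of degree at most $t$ differ on at least a $2^{-t}$ fraction of inputs, which is the minimum distance of the Reed–Muller code. Each classifier can thus serve only one target. Hence $\log|\mathcal L|\ge\sum_{i\le t}\binom di=\Omega_t(sb)$. ∎

### B.7 Proof of Proposition 4.2

Fix an encoder. Let $q_\alpha(z)$ be the density of $Z$ given $A=\alpha$, and let $\mu_\alpha(x\mid z)=\Pr(X=x\mid Z=z,A=\alpha)$. Define

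$$\omega(x,x')=\int\min\{q_+(z),q_-(z)\}\,\mu_+(x\mid z)\,\mu_-(x'\mid z)\,dz .$$

This measure does not depend on the target. It has total mass $1-\mathrm{Adv}(f)$ and is supported on pairs from opposite groups. The pairs containing any one point have total mass at most $2/n$.

If $y(x)\ne y(x')$, any value of $h(z)$ is wrong for one of the two points. Summing the errors in the two groups gives, for every $h$,

$$2\big(1-\mathrm{Acc}(h\circ f)\big)\ge F(y):=\sum_{x,x'}\omega(x,x')\mathbf 1\{y(x)\ne y(x')\}.$$

For uniformly random $y$, we have $\mathbb EF=(1-\mathrm{Adv}(f))/2$. Changing one label changes $F$ by at most $2/n$. By Lemma A.5, $F\ge\mathbb EF-2\eta$ except with probability $e^{-2n\eta^2}$. A union bound over the family proves the first statement.

For the second, fix a perfect matching between the two groups. With probability $\varepsilon$ release $X$, and otherwise release the matched pair that contains $X$. The advantage is $\varepsilon$. A released pair allows accuracy one if its two labels agree, and accuracy $\frac12$ otherwise. The average accuracy over targets is therefore $\varepsilon+\frac34(1-\varepsilon)=\frac34+\frac\varepsilon4$. ∎
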